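\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\tr}{\operatorname{tr}}

\title{Towards Simpler Proofs for Excess Risk Dynamics\\ via a One-Sided Covariance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teng, Ma and Yuan bound the excess risk of gradient methods by separating signal from noise, treating the former by uniform convergence and the latter by stability. We give short proofs of their three theorems that need no stability theory. In overparameterized linear regression, one inequality between the population and sample covariances handles both components, and we prove it in a paragraph from the Golden--Thompson and Markov inequalities. The resulting bound drops their subgaussian assumption and their term growing linearly in time. Diagonal matrix recovery reduces to the monotonicity of one scalar function. We also show that two of the original statements fail in extreme parameter ranges, and we prove them with the corrections that our counterexamples require.
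\end{abstract}

\section{Introduction}

How does the excess risk of a model change during training? \citet{tmy}, henceforth TMY, approach this question through two auxiliary runs, one on clean labels and one on pure noise. Their Theorem~1 is a risk bound for overparameterized linear regression, their Theorem~2 is a general decomposition inequality, and their Theorem~3 is a risk bound for diagonal matrix recovery. We treat all three, with the same numbering.

The decomposition inequality, which TMY call their main theorem, follows quickly from its assumptions. The work lies in the two risk bounds, and their proofs are long for two reasons. First, the noise run is analysed by stability. This means comparing trajectories on neighbouring datasets, invoking the theorem of \citet{fv}, and converting a generalization gap into an excess risk. Second, the clean run needs a separate argument, and in the non-linear case a further one is needed to join the two runs.

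Both costs can be avoided. In linear regression, the bias and the variance are easy to bound in the norm of the \emph{sample} covariance $\hS$. The inequality $\Sigma\preceq2\hS+\mathcal O(\log(n/\delta)/n)I$ then moves both to the population norm at once. In matrix recovery, each coordinate of the trajectory is monotone in its least squares estimate, so no auxiliary run is needed.

The paper contains the following results.
\begin{itemize}
\item For linear regression, we prove a bound with explicit constants that holds at all times. It implies TMY's Theorem~1 for $\lambda T=\tO(n)$, where $\lambda$ is the step size and $T$ is the number of steps. This is the whole range of horizons on which that theorem holds with universal constants: beyond it we give a counterexample.
\item We prove the decomposition inequality as stated, in one display. Here we only trim an argument that was already short.
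\item For matrix recovery, we replace the six-term bound of TMY's Theorem~3 by a smaller one with three terms. We assume $n\gtrsim\log(d/\delta)$. TMY use a condition of this kind in their proof but omit it from the statement, and we show that it is necessary.
\end{itemize}

\subsection{Related Work}

\textbf{Early Stopping.} Writing gradient descent as a spectral filter of $\hS$, as we do, is standard in kernel regression \citep{yao,lin}. That literature is the closest alternative route to Theorem~\ref{thm:lin}, and it covers more general source and capacity conditions. Related risk bounds come from optimistic rates for smooth losses \citep{sst} and from basic inequalities for first-order methods \citep{paik}. We know of no earlier simplification or correction of TMY's proofs.

\textbf{Covariance Comparison.} Up to constants, our Lemma~\ref{lem:cov} is known. \citet[Lemma~3.6]{rudi} whiten the data by $(\Sigma+\rho I)^{-1/2}$, apply an intrinsic-dimension operator Bernstein inequality, and solve an implicit condition on $\rho$. Our proof has none of these steps. It combines the Golden--Thompson iteration of \citet{aw} with the test function $e^h-1-h$ of \citet{hkz}. Theorem~2 of the latter paper, which rests on Lieb's concavity theorem, would also give the lemma. Our only change is to choose uncentered summands with $\E e^Z\preceq I$, which makes Lieb's theorem and all parameter tuning unnecessary.

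\textbf{Lower Bounds.} Directions missing from the sample force a risk of order $1/n$ in realizable problems; see \citet[Lemma~19]{ztz}. Our first counterexample adapts this idea to TMY's hypotheses.

\textbf{Matrix Recovery.} The logistic solution of diagonal gradient flow is classical \citep{saxe,gissin}, and TMY use it for each of their three runs. We apply it to the actual run only.

\section{Preliminary}

We fix notation here and list the textbook inequalities that we use without proof.

\textbf{Data and excess risk.} There are $n$ i.i.d.\ samples, and $\delta\in(0,1)$ is a failure probability. The excess risk $\er(\theta)$ is the population loss at $\theta$ minus the loss at a minimizer $\theta^*$. The iterate at time $T$ is $\hat\theta^{(T)}$.

\textbf{Bias and variance training.} Replacing the label $y$ by $\E[y\mid x]$ gives the bias problem, and replacing it by $y-\E[y\mid x]$ gives the variance problem. Their iterates, minimizers and excess risks carry the indices $b$ and $v$.

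\textbf{Notation.} We write $\|u\|_M^2=u^\top Mu$ and use $\preceq$ for the semidefinite order. The symbol $\tO$ hides constants and powers of $\log(2n/\delta)$, as it does when TMY pass from their Lemma~2 to their Theorem~1.

\textbf{Tools.} We need one trace inequality and scalar concentration.

\begin{proposition}[\citealp{golden,thompson}]\label{prop:gt}
For real symmetric matrices $M$ and $N$, $\tr e^{M+N}\le\tr(e^Me^N)$.
\end{proposition}

\begin{proposition}[\citealp{mcd}]\label{prop:mcd}
Let $f$ be a function of $n$ independent variables that changes by at most $c$ when one variable is changed. Then $\mathbb P(f-\E f>h)\le e^{-2h^2/(nc^2)}$ for $h>0$.
\end{proposition}

A variable $\zeta$ is $\nu^2$-subgaussian if $\E e^{h\zeta}\le e^{h^2\nu^2/2}$ for all real $h$. It then satisfies $\mathbb P(|\zeta|>h)\le2e^{-h^2/(2\nu^2)}$ for $h>0$. By Hoeffding's lemma, a centered variable in $[-V,V]$ is $V^2$-subgaussian.

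\section{A Short Proof under Linear Regimes}

\textbf{Settings.} Let $y=x^\top\theta^*+\epsilon$ with $x\in\R^p$ and $\E[\epsilon\mid x]=0$. Put $\Sigma=\E[xx^\top]$ and $\hS=\frac1n\sum_ix_ix_i^\top$. For the square loss, $\er(\theta)=\|\theta-\theta^*\|_\Sigma^2$. Gradient descent starts at zero and iterates
\[
\hat\theta^{(t+1)}=\hat\theta^{(t)}+\frac\lambda n\sum_{i=1}^nx_i\big(y_i-x_i^\top\hat\theta^{(t)}\big).
\]
The variance iterate $\hat\theta_v^{(t)}$ is defined in the same way with $\epsilon_i$ in place of $y_i$. We assume $\lambda>0$ and $\lambda\hS\preceq I$, the step size restriction that TMY impose in the proof of their Lemma~3. When $\|x\|\le1$, any $\lambda\le1$ qualifies.

\begin{theorem}[Linear Regression]\label{thm:lin}
Suppose $\|x\|\le1$ and $|\epsilon|\le V$. With probability at least $1-\delta$, for all $T\ge1$ and all $B\ge\|\hat\theta_v^{(T)}\|$,
\begin{equation}\label{eq:ours}
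\er(\hat\theta^{(T)})\le16(V+B)^2\sqrt{\frac{\log(4/\delta)}n}+\|\theta^*\|^2\left(\frac1{\lambda T}+\frac{8\log(4n/\delta)}n\right).
\end{equation}
\end{theorem}

\underline{Comparison with the original bound.} TMY also assume that $w=x^\top\theta^*/\|\theta^*\|_\Sigma$ is $\sigma_w^2$-subgaussian, and they state the bound
\begin{equation}\label{eq:tmy}
\tO\left(\max\big\{1,\|\theta^*\|_\Sigma^2\sigma_w^2,(V+B)^2\big\}\sqrt{\frac{\log(4/\delta)}n}+\frac{\|\theta^*\|^2}{\lambda T}+\frac{\lambda T(V+B)^2}n\right).
\end{equation}
The only term of \eqref{eq:ours} not visible in \eqref{eq:tmy} is $\tO(\|\theta^*\|^2/n)$. The second term of \eqref{eq:tmy} absorbs it if $\lambda T=\tO(n)$, which includes the choice $T\asymp\sqrt n$ that TMY use for consistency. The third term absorbs it if $\lambda T(V+B)^2\ge\|\theta^*\|^2$. The first absorbs it for every $T$ if $\|\theta^*\|^2\le\sqrt n$, or if the hidden constant may depend on $\theta^*$. In each of these cases, \eqref{eq:ours} implies \eqref{eq:tmy}.

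\underline{Comparison with a lower bound.} In general that term cannot be removed. Proposition~\ref{prop:lower} in Appendix~\ref{app:disc} gives instances on which \eqref{eq:tmy} is $\tO(1)$, while the risk is at least $\lambda T\log(1/\delta)/(12n)$ with probability greater than $\delta$. So \eqref{eq:tmy}, read with universal constants, is false once $\lambda T/n$ is more than polylogarithmic.

\medskip\noindent\textbf{Proof Sketch.} The complete argument is in Appendix~\ref{app:lin}. It has one lemma.

\begin{lemma}\label{lem:cov}
If $\|x\|\le1$, then with probability at least $1-\delta/4$,
\[
\Sigma\preceq2\hS+\frac{4\log(4n/\delta)}n\,I.
\]
\end{lemma}

In squared $\hS$-norm, the bias is at most $\|\theta^*\|^2/(4\lambda T)$ and the variance is at most $B\|\frac1n\sum_i\epsilon_ix_i\|$. Both facts are deterministic. Lemma~\ref{lem:cov} transfers them to the $\Sigma$-norm. Since it holds for all vectors at once, the dependence of the iterate on the data causes no difficulty.

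\section{Short Proofs under General Regimes}

We now allow an arbitrary model and algorithm. As in TMY, the standard, bias and variance problems have unique minimizers and satisfy two assumptions.

\begin{assumption}[Uniform Bound]\label{as:unif}
There are $s>0$ and $0<m_u\le M_u$ such that $m_u\|\theta-\theta^*\|^s\le\er(\theta)\le M_u\|\theta-\theta^*\|^s$ for all $\theta$, and likewise for $(\er^b,\theta_b^*)$ and $(\er^v,\theta_v^*)$.
\end{assumption}

\begin{assumption}[Dynamics Decomposition Condition]\label{as:ddc}
For some $a,C,C'\ge0$,
\[
\|\hat\theta^{(T)}-\theta^*\|\le a\|\hat\theta_v^{(T)}-\theta_v^*\|+a\|\hat\theta_b^{(T)}-\theta_b^*\|+\frac C{\sqrt T}+\frac{C'}{\sqrt n}.
\]
\end{assumption}

\begin{theorem}[Decomposition Theorem of TMY]\label{thm:dec}
Assumptions~\ref{as:unif} and~\ref{as:ddc} imply
\[
\er(\hat\theta^{(T)})\le(4a)^s\frac{M_u}{m_u}\Big[\er^v(\hat\theta_v^{(T)})+\er^b(\hat\theta_b^{(T)})\Big]+M_u\Big(\frac{4C}{\sqrt T}\Big)^s+M_u\Big(\frac{4C'}{\sqrt n}\Big)^s.
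\]
\end{theorem}

Appendix~\ref{app:dec} proves this with the sum replaced by its largest term. Neither of our risk bounds relies on it.

\subsection{Diagonal Matrix Recovery}

\textbf{Settings.} The target is $X^\star=\operatorname{Diag}(\sigma_1,\dots,\sigma_d)$, with $\sigma_j>0$ for $j\le r$ and $\sigma_j=0$ otherwise. Sample $i$ consists of the pairs $(A_{ij},y_{ij})_{j\le d}$, where $y_{ij}=A_{ij}\sigma_j+\varepsilon_{ij}$. The measurements satisfy $|A_{ij}|\le K$ and $\E A_{ij}^2=1$.\footnote{For uncentered measurements of unit variance, $1\le\E A_{ij}^2\le K^2$, and the same proof gives the bound multiplied by $K^2$.} Given $A_{ij}$, the noise $\varepsilon_{ij}$ is centered, $\nu^2$-subgaussian and bounded by $V$, so one may always take $\nu=V$. The matrix $U_t=\operatorname{Diag}(u_1,\dots,u_d)$ follows gradient flow on $\frac1n\sum_{i,j}(y_{ij}-A_{ij}u_j^2)^2$ from $U_0=\alpha I$, where $\alpha>0$. Its excess risk is $\er(U_t)=\sum_j(u_j^2-\sigma_j)^2$.

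\begin{theorem}[Diagonal Matrix Recovery]\label{thm:mat}
Let $n\ge2K^4\log(2d/\delta)$. With probability at least $1-\delta$, for all $t>0$,
\begin{equation}\label{eq:mat}
\er(U_t)\le\sum_{j=1}^r\frac{2\sigma_j^4}{\sigma_j^2+\alpha^4e^{4\sigma_jt}}+\frac{d\alpha^2}{2t}+\frac{32\,d\nu^2\log(4d/\delta)}n.
\end{equation}
\end{theorem}

\underline{Comparison with the original bound.} Up to a constant, TMY's bound is
\begin{equation}\label{eq:tmymat}
\begin{split}
&\sum_{j=1}^r\frac{\sigma_j^4}{\sigma_j^2+\alpha^4e^{\Omega(\sigma_jt)}}+\frac{d\alpha^2}t+\frac{dV^2(t+1)}n\log n\log\frac{2dn}\delta\\
&\quad+\big(\|X^\star\|_F^2+dV^2+d\alpha^4\big)\sqrt{\frac{\log(d/\delta)}n}+d\alpha^2+\log^2(\alpha^{-2})\frac{r\nu^2\log(r/\delta)}n.
\end{split}
\end{equation}
Its first line already dominates \eqref{eq:mat} with $\nu=V$, up to a constant. The second line and the factor $t+1$ can therefore be deleted. TMY use $n\gtrsim\log(1/\delta)$ for each coordinate in the proof of their Lemma~4, which becomes $n\gtrsim\log(d/\delta)$ after a union bound. Appendix~\ref{app:disc} shows that \eqref{eq:tmymat} fails without such a condition.

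\medskip\noindent\textbf{Proof Sketch.} After a change of time, each $u_j^2$ solves a logistic equation whose parameter is the least squares estimate of $\sigma_j$. Appendix~\ref{app:mat} combines scalar concentration of that estimate with the following deterministic fact.

\begin{lemma}\label{lem:ode}
Let $\hat\sigma\in\R$, and let $g$ solve $g'=g(\hat\sigma-g)$ with $g(0)=\alpha^2$. For all $\sigma\ge0$ and $\tau>0$,
\[
(g(\tau)-\sigma)^2\le\frac{2\sigma^4}{\sigma^2+\alpha^4e^{\sigma\tau}}+\frac{2\alpha^2}\tau+8(\hat\sigma-\sigma)^2.
\]
\end{lemma}

\textbf{Remark:} Our proofs of the two risk bounds use the square loss and the structure of these models. They do not address TMY's broader proposal of applying stability to the noise component of neural network training.

\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

Appendices~\ref{app:lin}--\ref{app:mat} prove the three theorems, independently of one another. Appendix~\ref{app:disc} contains the counterexamples, which the proofs do not use.

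\section{Proof for Linear Regression}\label{app:lin}

\subsection{Proof of Theorem~\ref{thm:lin}}

Put $z=\frac1n\sum_i\epsilon_ix_i$ and $Q=I-\lambda\hS$, so that $0\preceq Q\preceq I$. The update reads $\hat\theta^{(t+1)}-\theta^*=Q(\hat\theta^{(t)}-\theta^*)+\lambda z$. Hence, with $Q^T$ denoting the $T$-th power,
\[
\hat\theta^{(T)}-\theta^*=v-b,\qquad b=Q^T\theta^*,\qquad v=\lambda\sum_{t=0}^{T-1}Q^tz=\hat\theta_v^{(T)}.
\]
We have $\|b\|\le\|\theta^*\|$ and $\|v\|\le B$. Every eigenvalue $h$ of $\hS$ satisfies $h(1-\lambda h)^{2T}\le he^{-2\lambda Th}\le1/(4\lambda T)$, and telescoping gives $\hS v=(I-Q^T)z$. Therefore
\begin{equation}\label{eq:emp}
\|b\|_{\hS}^2\le\frac{\|\theta^*\|^2}{4\lambda T},\qquad\|v\|_{\hS}^2\le B\|z\|.
\end{equation}

Let $\gamma=\sqrt{\log(4/\delta)/n}$. The vectors $\epsilon_ix_i$ are independent, centered and of norm at most $V$. So $\E\|z\|^2\le V^2/n$, and changing one sample changes $\|z\|$ by at most $2V/n$. By Proposition~\ref{prop:mcd}, with probability at least $1-\delta/2$,
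\[
\|z\|\le\frac V{\sqrt n}\Big(1+\sqrt{2\log(2/\delta)}\Big)\le2V\gamma.
\]
By Lemma~\ref{lem:cov} and $\Sigma\preceq I$, with probability at least $1-\delta/4$ we have $\Sigma\preceq2\hS+\rho I$, where $\rho=\min\{1,4\log(4n/\delta)/n\}$. Neither event depends on $T$. When both occur, \eqref{eq:emp} gives
\[
\er(\hat\theta^{(T)})\le2\|b\|_\Sigma^2+2\|v\|_\Sigma^2\le\|\theta^*\|^2\Big(\frac1{\lambda T}+2\rho\Big)+8VB\gamma+2\rho B^2.
\]
Finally, $\rho\le8\gamma$. This is clear if $\gamma\ge1$, and otherwise $\rho\le4(\log n)/n+4\gamma^2\le4/\sqrt n+4\gamma\le8\gamma$. The last two terms above thus sum to at most $16(V+B)^2\gamma$, which proves \eqref{eq:ours}. \qed

\subsection{Proof of Lemma~\ref{lem:cov}}

Let $Z_i=\frac14\Sigma-\frac12x_ix_i^\top$. Then $\|Z_i\|\le1$ and
\[
\E Z_i^2=\tfrac14\E\big[\|x\|^2xx^\top\big]-\tfrac3{16}\Sigma^2\preceq\tfrac14\Sigma=-\E Z_i.
\]
Since $e^h\le1+h+h^2$ on $[-1,1]$, we get $\E e^{Z_i}\preceq I$. By Proposition~\ref{prop:gt} and independence,
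\[
\E\tr e^{Z_1+\dots+Z_k}\le\E\tr\big(e^{Z_1+\dots+Z_{k-1}}\,\E e^{Z_k}\big)\le\E\tr e^{Z_1+\dots+Z_{k-1}}.
\]
So $H=\sum_{i=1}^nZ_i=\frac n4(\Sigma-2\hS)$ satisfies $\E\tr e^H\le\tr I$, and the dimension cancels in
\[
\E\tr(e^H-I-H)\le-\E\tr H=\tfrac n4\tr\Sigma\le\tfrac n4.
\]
The function $e^h-1-h$ is nonnegative, and it is at least $e^h/4$ for $h\ge1$. Thus, if $H$ has an eigenvalue above $\log(4n/\delta)$, the nonnegative variable $\tr(e^H-I-H)$ exceeds $n/\delta$. By Markov's inequality this has probability at most $\delta/4$. Otherwise $H\preceq\log(4n/\delta)I$, which is the claim. \qed

\section{Proof of Theorem~\ref{thm:dec}}\label{app:dec}

Like TMY, we bound a sum of four terms by four times the largest. Doing this first avoids taking $s$-th roots of the risks. Let $D$ be the largest term on the right of Assumption~\ref{as:ddc}. The upper and then the lower bound of Assumption~\ref{as:unif} give
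\[
\er(\hat\theta^{(T)})\le M_u(4D)^s\le4^sM_u\max\left\{\frac{a^s\er^v(\hat\theta_v^{(T)})}{m_u},\ \frac{a^s\er^b(\hat\theta_b^{(T)})}{m_u},\ \Big(\frac C{\sqrt T}\Big)^s,\ \Big(\frac{C'}{\sqrt n}\Big)^s\right\}.
\]
The maximum is at most the sum. \qed

\section{Proof for Diagonal Matrix Recovery}\label{app:mat}

\subsection{Proof of Theorem~\ref{thm:mat}}

Fix a coordinate and drop the index $j$. Put $\xi=\frac1n\sum_iA_i^2$. Proposition~\ref{prop:mcd} gives $\mathbb P(\xi<1/2)\le e^{-n/(2K^4)}\le\delta/(2d)$. Condition on measurements with $\xi\ge1/2$, and let $\hat\sigma=\sum_iA_iy_i/(n\xi)$. Then $\hat\sigma-\sigma=\sum_iA_i\varepsilon_i/(n\xi)$ is $(2\nu^2/n)$-subgaussian. So, outside a further event of probability $\delta/(2d)$,
\[
(\hat\sigma-\sigma)^2\le4\nu^2\log(4d/\delta)/n.
\]
The training loss of this coordinate is $\xi(u^2-\hat\sigma)^2$ plus a constant. Hence $\frac{d}{dt}u^2=8\xi u^2(\hat\sigma-u^2)$, that is, $u^2(t)=g(8\xi t)$ with $g$ as in Lemma~\ref{lem:ode}. Apply the lemma with $\tau=8\xi t\ge4t$. A union bound and a sum over the $d$ coordinates give \eqref{eq:mat}. \qed

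\subsection{Proof of Lemma~\ref{lem:ode}}

The equation for $1/g$ is linear. Solving it gives $g(\tau)=G(\hat\sigma)$, where
\begin{equation}\label{eq:G}
G(m)=\Big(\alpha^{-2}e^{-m\tau}+\int_0^\tau e^{-mh}\,dh\Big)^{-1}=m+\frac{\alpha^2-m}{1+\alpha^2\int_0^\tau e^{mh}\,dh}.
\end{equation}
The first form shows that $G$ is positive and increasing on $\R$. Let $\eta=|\hat\sigma-\sigma|$. Since $\sigma+\eta\ge0$, the second form gives
\[
g(\tau)-\sigma\le G(\sigma+\eta)-\sigma\le\eta+\frac{\alpha^2}{1+\alpha^2\tau}\le\eta+\frac\alpha{\sqrt\tau}.
\]
In the other direction, if $\sigma\le2\eta$, then $\sigma-g(\tau)\le2\eta$ by positivity. Otherwise $m=\sigma-\eta$ lies in $(\sigma/2,\sigma]$. Bounding the first integral in \eqref{eq:G} by $1/m$ gives
\[
\sigma-g(\tau)\le\eta+m-G(m)\le\eta+\frac{m^2}{m+\alpha^2e^{m\tau}}\le\eta+\frac{\sigma^2}{\sigma+\alpha^2e^{\sigma\tau/2}}.
\]
In every case, $|g(\tau)-\sigma|\le2\eta+\max\{\alpha/\sqrt\tau,\ \sigma^2/(\sigma+\alpha^2e^{\sigma\tau/2})\}$. Squaring proves the lemma. \qed

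\section{Additional Discussion}\label{app:disc}

\subsection{The last term of Theorem~\ref{thm:lin} is necessary}

\begin{proposition}\label{prop:lower}
Let $p>n$, $0<\lambda\le1$, $\lambda T\ge2$ and $e^{-n}\le\delta<1$. There is a linear model with $\E x=0$, $\|x\|\le1$, $V=B=0$, $\|\theta^*\|_\Sigma^2\sigma_w^2=1$ and $\|\theta^*\|^2=\lambda T$ such that, with probability greater than $\delta$,
\[
\er(\hat\theta^{(T)})\ge\frac{\|\theta^*\|^2\log(1/\delta)}{12n}.
\]
\end{proposition}

\begin{proof}
Put $R=\sqrt{\lambda T}$ and $q=\log(1/\delta)/(2n)\le1/2$. With a uniform random sign, let $x=\pm e_2$ with probability $q$, and $x=\pm(e_1+e_2)/R$ otherwise. Take $\theta^*=Re_1$ and $\epsilon=0$. The variable $x^\top\theta^*$ is centered and lies in $[-1,1]$, so $\sigma_w^2=\|\theta^*\|_\Sigma^{-2}$ is admissible.

With probability $(1-q)^n>e^{-2qn}=\delta$, no sample equals $\pm e_2$. Then $\lambda\hS=(e_1+e_2)(e_1+e_2)^\top/T$, and
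\[
\hat\theta^{(T)}=\big(1-(1-2/T)^T\big)\frac R2(e_1+e_2).
\]
The test points $\pm e_2$ have label zero, so they contribute at least $q(1-e^{-2})^2R^2/4\ge qR^2/6$ to the excess risk.
\end{proof}

On these instances the expression inside \eqref{eq:tmy} equals $1+\sqrt{\log(4/\delta)/n}$. For $\delta=1/2$ and $\lambda T=n^2$, say, the risk is nevertheless at least of order $n$ with probability above $1/2$. The fault lies in the proof of TMY's Lemma~3, which uses $\|M\|=|\tr M|$ for rank-one matrices that need not be symmetric. That identity fails for $M=e_1e_2^\top$.

\subsection{The sample size condition in Theorem~\ref{thm:mat} is necessary}

Suppose $\delta\le1/2$ and $n\le\log_4(d/(2\delta))$. Take $X^\star=0$ and $\alpha=V=\nu=1$. Let the noises be uniform signs and the measurements be uniform on $\{\pm\kappa,\pm\sqrt{2-\kappa^2}\}$, all independent, where $0<\kappa<1$. With probability $1-(1-4^{-n})^d\ge1-e^{-2\delta}>\delta$, some coordinate has $A_i\varepsilon_i=\kappa$ for every $i$. In that coordinate, $\xi=\kappa^2$ and $\hat\sigma=1/\kappa$.

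At time $t=\log(1/\kappa)/(8\kappa)$, formula \eqref{eq:G} gives $u^{-2}\le2\kappa$, so $\er(U_t)\ge1/(4\kappa^2)$. As $\kappa\to0$ with $n,d,\delta$ fixed, the bound \eqref{eq:tmymat} is only $\mathcal O(t)=o(\kappa^{-2})$. Appending a coordinate with $\sigma=1$ gives the same contradiction with $r=1$. Hence \eqref{eq:tmymat} itself requires $n\gtrsim\log(d/\delta)$.

\end{document}
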